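\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[mathscr]{eucal}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ten}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\mtx}[1]{\boldsymbol{#1}}
\newcommand{\tL}{\ten{L}}
\newcommand{\tA}{\ten{A}}
\newcommand{\tH}{\ten{H}}
\newcommand{\tX}{\ten{X}}
\newcommand{\M}{\mtx{M}}
\newcommand{\W}{\mtx{W}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\conc}{\operatorname{conc}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Exact Tensor Completion from Corrupted Observations\\ without Joint Incoherence}
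\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many randomly sampled and grossly corrupted entries are needed to identify a tensor of low tubal rank. For $n\times n\times n_3$ tensors of tubal rank $r$ and standard incoherence $\mu$, the answer is $\Theta\big(\mu rnn_3\log(nn_3)/(1-2\gamma)^2\big)$ when each observation is corrupted with probability $\gamma<1/2$ by values that an adversary chooses. If the values are independent and continuous, every $\gamma<1$ is allowed and the denominator becomes $1-\gamma$. The joint incoherence condition of earlier guarantees, which can cost a factor $n_3$, is not needed. More generally, for every individual tensor, one algebraic parameter gives the sampling threshold up to a logarithmic factor. The proof bounds the number of ways in which two such tensors can differ, using the realization theory of linear systems. Our estimator is not efficient, and under the planted clique conjecture this cannot be remedied: for long tubes, recovery is hard at tubal rank one, with $\mu$ arbitrarily close to one and all entries observed.
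\end{abstract}

\section{Introduction}\label{sec1}

A low-rank array has far fewer degrees of freedom than entries, so one may hope to restore it after most entries are lost and many others are wrong. For third-order arrays, the tensor singular value decomposition (t-SVD) and its tubal rank \cite{KM,KBHH} provide a widely used model. Exact recovery in this model was first proved for missing entries \cite{ZA} and for gross errors \cite{Lu} separately.

Jiang and Ng \cite{JN} treated the two together, a problem known as robust tensor completion (RTC). They showed that a convex program recovers an $n\times n\times n_3$ tensor of tubal rank $r$ from
\begin{equation}\label{eq:JN}
O\big(\max\{\mu,\mu_1\}\,rnn_3\log^2(nn_3)\big)
\end{equation}
random entries, a small constant fraction of which are corrupted.\footnote{The sampling rate is absent from the rank condition printed in \cite[Theorem 4.1]{JN}. We quote the condition that the proof uses; see Section 5.4 there.} Here $\mu$ and $\mu_1$ are the standard and joint incoherence parameters. They note that joint incoherence can be dropped when there are no corruptions, and describe it as unavoidable otherwise.

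For tensors this assumption is severe. Consider the tensor whose first frontal slice is all ones and whose other slices vanish. It has $r=\mu=1$ but $\mu_1=n_3$, so for a cube the bound \eqref{eq:JN} exceeds the number of entries. It is therefore natural to ask which tensors can be recovered at all, from how many entries, and under how much corruption.

This paper answers these questions. The relevant quantity is the largest loss of average rank per deleted slice, which we call the \emph{rank concentration}. It is at most $\mu r/n$ and may be much smaller. We prove the following.
\begin{itemize}
\item For any fixed corruption rate below $1/2$, every tensor is recovered exactly at a sampling rate proportional to its rank concentration times one logarithm. No tensor is identifiable at a rate below half its rank concentration.
\item Under standard incoherence alone, the resulting sample size is optimal up to an absolute constant, jointly in the rank, the incoherence, the three dimensions and the corruption rate.
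\item Under the planted clique conjecture, no polynomial-time method has such a guarantee, even for $r=1$ and $\mu$ close to $1$.
\end{itemize}

The main difficulty is that a tensor has a continuum of competitors, some of which differ from it in very few entries. A union bound based on the total number of degrees of freedom cannot exclude these. We show that the competitors at Hamming distance $s$ have only $O(\theta s)$ degrees of freedom, where $\theta$ bounds the rank concentration.

Section~\ref{sec2} reviews related work and Section~\ref{sec3} fixes the notation. Section~\ref{sec4} states the results. The main theorem is proved in Section~\ref{sec5} and the others in Section~\ref{sec6}. Section~\ref{sec7} concludes.

\section{Related Work}\label{sec2}

\subsection{Completion}

Cand\`es and Tao \cite{CT} showed that order $\mu rn\log n$ random entries are necessary to complete an incoherent $n\times n$ matrix. Chen \cite{Chen} removed joint incoherence from the upper bound, and Hariri \cite{Hariri} and Yan \emph{et al.} \cite{Yan} recently matched the lower bound by nuclear norm minimization. For tubal rank, guarantees of order $\mu rnn_3$ times logarithms appear in \cite{ZA,JN,LFLY}. An algebraic line of work studies unique completability of generic matrices \cite{KTT,PBN}. All of these results concern uncorrupted data.

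\subsection{Recovery from Gross Errors}

The convex guarantees that tolerate a constant fraction of randomly placed errors, for matrices \cite{CLMW,Li,CJSC} and for tensors \cite{Lu,JN}, assume joint incoherence. Nonconvex methods such as \cite{CGJ} avoid it and allow arbitrary error locations. In return they restrict the corrupted fraction of each row and column to $O(1/(\mu r))$, and their sample size is at least quadratic in $\mu r$.

For matrices, Chen \cite[Theorem 3]{Chen} proved a planted clique barrier in terms of joint incoherence and a statistical lower bound in terms of standard incoherence. He accordingly associated the two conditions with computation and with information, respectively. That theorem does not show that standard incoherence is statistically sufficient.

\section{The t-SVD Algebraic Framework}\label{sec3}

Tensors are real and of size $n_1\times n_2\times n_3$ unless stated otherwise. We write $[n]=\{1,\dots,n\}$ and
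\[
n_{(1)}=\max(n_1,n_2),\qquad n_{(2)}=\min(n_1,n_2),\qquad q=n_3,\qquad N=1+n_1n_2n_3 .
\]
A set with fewer than $N$ elements has at most $N^x$ subsets of size at most $x$. The third mode is indexed by $\Z_q$. The slices $\tL(i,:,:)$ and $\tL(:,j,:)$ are called horizontal and lateral, and $\|\tL\|_0$ is the number of nonzero entries. The Fourier slices $\widehat{\tL}^{(k)}$ are the frontal slices after the unnormalized discrete Fourier transform of every tube.

\begin{definition}[t-product and ranks \cite{KM,KBHH,Lu}]
The t-product $\tA*\ten{B}$ is the matrix product in which tubes are multiplied by circular convolution. The \emph{multi-rank} of $\tL$ is the vector of ranks of its Fourier slices. Its maximum is the \emph{tubal rank} and its mean is the \emph{average rank}. A tensor of tubal rank $r$ has a skinny t-SVD $\ten{U}*\ten{S}*\ten{V}^H$, given by an SVD with $r$ columns in each Fourier slice.
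\end{definition}

\begin{definition}[Hankel form]
$\M(\tL)$ is the matrix with rows indexed by $[n_1]\times\Z_q$, columns indexed by $[n_2]\times\Z_q$, and entries
\[
\M(\tL)_{(i,a),(j,b)}=\tL_{i,j,a+b}.
\]
We put $R_{\tL}(I,J)=\rank\M(\tL(I,J,:))$ and $R_{\tL}=\rank\M(\tL)$. Empty subtensors have rank zero.
\end{definition}

The substitution $b\mapsto-b$ turns $\M(\tL)$ into the block circulant matrix of $\tL$, which the Fourier transform block-diagonalizes. Hence $R_{\tL}/q$ is the average rank. Exchanging the first two modes transposes $\M(\tL)$, so each statement about horizontal slices has a lateral counterpart.

\begin{lemma}\label{lem:inc}
For $I'\subseteq I$, the difference $R_{\tL}(I,J)-R_{\tL}(I',J)$ is the dimension of the space of vectors in the column space of $\M(\tL(I,J,:))$ that vanish on $I'\times\Z_q$. In particular, it does not decrease when $J$ is enlarged.
\end{lemma}
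\begin{proof}
Apply the rank--nullity theorem to the restriction of that column space to the coordinates $I'\times\Z_q$.
\end{proof}

\section{Theoretical Analysis}\label{sec4}

Fix a tensor $\tL_0\ne0$. Each index independently belongs to the clean set $\Gamma$ with probability $\rho(1-\gamma)$, belongs to the corrupted set $\Lambda$ with probability $\rho\gamma$, and is otherwise missing. We see $\Omega=\Gamma\cup\Lambda$ and the entries $\PO(\tX)$ of $\tX=\tL_0+\ten{E}_0$, where $\ten{E}_0$ vanishes outside $\Lambda$. We consider two models for the values, each with a constant $\chi$.
\begin{description}
\item[(A) Arbitrary values.] Here $0\le\gamma<1/2$, and $\ten{E}_0$ may depend in any way on $\tL_0$, $\Gamma$ and $\Lambda$. Put $\chi=(1-2\gamma)^2$.
\item[(B) Continuous values.] Here $0\le\gamma<1$. Given $\Gamma$ and $\Lambda$, the entries of $\ten{E}_0$ on $\Lambda$ are independent, with unknown laws that have no atoms. Put $\chi=1-\gamma$.
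\end{description}
Model (B) includes the Gaussian corruptions used in the experiments of \cite{JN}.

\subsection{Incoherence and Rank Concentration}

\begin{definition}[Tensor incoherence \cite{JN}]
A tensor of tubal rank $r$ has \emph{standard incoherence} $\mu$ if its skinny t-SVD satisfies
\begin{equation}\label{eq:inc}
\max_i\|\ten{U}(i,:,:)\|_F^2\le\frac{\mu r}{n_1},\qquad
\max_j\|\ten{V}(j,:,:)\|_F^2\le\frac{\mu r}{n_2}.
\end{equation}
It has \emph{joint incoherence} $\mu_1$ if $\|\ten{U}*\ten{V}^H\|_\infty^2\le\mu_1r/(n_1n_2n_3)$.
\end{definition}

By Parseval's identity, \eqref{eq:inc} bounds the leverage scores of the Fourier slices only on average over the frequencies. Each single Fourier slice may be as coherent as possible.

\begin{definition}[Rank concentration]
A tensor $\tL$ is \emph{$\theta$-spread} if, for all $I\subseteq[n_1]$ and $J\subseteq[n_2]$,
\[
R_{\tL}-R_{\tL}(I^c,[n_2])\le\theta q|I|,\qquad R_{\tL}-R_{\tL}([n_1],J^c)\le\theta q|J|.
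\]
The least such $\theta$ is the \emph{rank concentration} $\conc(\tL)$.
\end{definition}

In words, deleting $t$ parallel slices lowers the average rank by at most $\theta t$. For $n_3=1$, the number $1/\conc(\tL)$ is the smaller of the strengths of the row and column matroids. By Lemma~\ref{lem:inc}, deleting $I$ after $J$ loses no more rank than deleting $I$ first. Thus a $\theta$-spread tensor satisfies
\begin{equation}\label{eq:del}
R_{\tL}-R_{\tL}(I^c,J^c)\le\theta q(|I|+|J|).
\end{equation}

\begin{lemma}\label{lem:coh}
Condition \eqref{eq:inc} implies $\conc(\tL)\le\mu r/n_{(2)}$.
\end{lemma}
\begin{proof}
The column space of $\M(\tL)$ lies in that of the block circulant matrix of $\ten{U}$. The latter matrix has orthonormal columns and squared row norms at most $\mu r/n_1$. So the orthogonal projection onto any subspace of the column space has diagonal entries at most $\mu r/n_1$. If the subspace is supported on $I\times\Z_q$, taking the trace bounds its dimension by $q|I|\mu r/n_1$. Now apply Lemma~\ref{lem:inc}, and argue likewise for lateral slices.
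\end{proof}

The inequality can be far from tight. Multiplying slices by nonzero scalars leaves $\conc$ unchanged, but it can make the tensor very coherent.

\subsection{Main Results}

Our estimator is the spread tensor that contradicts the fewest observations:
\begin{equation}\label{eq:est}
\min_{\tL}\ \|\PO(\tX-\tL)\|_0\qquad\text{s.t.}\quad\conc(\tL)\le\theta .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\tL_0$ be any nonzero tensor. In model (A) or (B), suppose that
\begin{equation}\label{eq:cond}
\conc(\tL_0)\le\theta\le\frac{\rho\chi}{500\log N}.
\end{equation}
Then $\tL_0$ is the unique solution of \eqref{eq:est} with probability at least $1-N^{-4}$.
\end{theorem}

One may take $\theta$ equal to the right-hand side of \eqref{eq:cond}, so neither the rank nor the incoherence has to be known. When there are no corruptions, the competitors need not be spread either.

\begin{theorem}\label{thm:rank}
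If $\gamma=0$ and $\rho\ge1600\conc(\tL_0)\log N$, then with probability at least $1-N^{-4}$ every other tensor that agrees with $\tL_0$ on $\Omega$ has strictly larger average rank.
\end{theorem}

The next theorem gives two converses. The first shows that rank concentration is the correct parameter for each individual tensor. The second shows that the logarithm and the factor $\chi$ are needed in the worst case.

\begin{theorem}\label{thm:low}
\begin{enumerate}
\item[(a)] Let $\tL_0\neq0$ and $\rho(1-\gamma)\le\conc(\tL_0)/2$. With probability at least $1-2^{-n_{(2)}}$, infinitely many tensors agree with $\tL_0$ on $\Gamma$, have the same multi-rank, and have rank concentration at most $\conc(\tL_0)$.
\item[(b)] Let $\mu\ge4$, $\mu r\le n_{(2)}$ and
\[
\rho\chi\le\min\Big\{\frac12,\ \frac{\mu r\log(n_{(1)}n_3)}{16\,n_{(2)}}\Big\}.
\]
In either model, for every estimator there are a tensor of tubal rank $r$ obeying \eqref{eq:inc} and admissible corruptions for which exact recovery has probability at most $\exp(-\sqrt{n_{(1)}n_3}/16)$.
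\end{enumerate}
\end{theorem}

Lemma~\ref{lem:coh} and Theorems~\ref{thm:main} and~\ref{thm:low}(b) together give the sample complexity of RTC.

\begin{corollary}\label{cor}
Let $\mu\ge4$ and $500\mu r\log N\le\chi n_{(2)}$. Up to absolute constants, the expected number of observations that is necessary and sufficient to recover every tensor of tubal rank $r$ obeying \eqref{eq:inc}, each with probability at least $1/2$, is
\[
\frac{\mu r\,n_{(1)}n_3\log(n_{(1)}n_3)}{\chi}.
\]
\end{corollary}

In model (B) this says that only the number of clean observations matters, even if they are a vanishing fraction of the data and their positions are unknown.

Our last result concerns computation. The \emph{planted clique conjecture} at a constant density $p\in(0,1/2]$ is the following statement (cf.\ \cite{Chen,HWX}). Plant a clique on $K$ uniformly chosen vertices of $G(V,p)$. For every $\delta>0$, along any sequence $V\to\infty$ with $V^\delta\le K\le V^{1/2-\delta}$, every randomized polynomial-time algorithm finds it with probability $o(1)$.

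\begin{theorem}\label{thm:pc}
Assume this conjecture at density $p$. Fix $\epsilon>0$ and $\gamma\in[p/(1+p),1/2)$, and let $n_1=n_2=n$, $n_3=\lceil n^{2+\epsilon}\rceil$ and $\rho=1$. No randomized polynomial-time algorithm can, for all large $n$, recover with probability $2/3$ every $\{0,1\}$-valued tensor of tubal rank one and standard incoherence $1+\epsilon$ after its entries are flipped independently with probability $\gamma$.
\end{theorem}

The usual density $p=1/2$ covers $\gamma\ge1/3$, and the conjecture at all constant densities covers every constant $\gamma\in(0,1/2)$. By contrast, \eqref{eq:est} recovers the same tensors from a fraction $O(\log n/n)$ of their entries.

\subsection{Connections with Prior Work}

Compared with \eqref{eq:JN}, Corollary~\ref{cor} removes $\mu_1$ and one logarithm, and it admits every $\gamma<1/2$ with adaptively chosen values. The price is efficiency. For $n_3=1$ it supplies the upper bound that matches Chen's statistical lower bound \cite{Chen}, and it attains under corruption the sample size that \cite{Hariri,Yan} attain without. We know of no earlier proof of this, even for matrices. Theorems~\ref{thm:rank} and~\ref{thm:low}(a) locate the threshold for unique minimum-rank completion of every matrix within a logarithm, whereas \cite{KTT,PBN} treat generic ones.

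Theorem~\ref{thm:pc} builds on Chen's reduction. His hard rank-one matrices have $\mu\ge\sqrt n$, and for matrices with $\mu r=O(1)$ joint incoherence holds automatically. Our reduction hides the clique in cyclic shifts of the tubes, which incoherence does not detect.

\begin{remark}
The constraint in \eqref{eq:est} cannot be replaced by a rank penalty. Let $\rho=1$ and let $\tL_0$ be the $n\times n\times n_3$ example of Section~\ref{sec1}. Suppose that some horizontal slice of $\ten{E}_0$ has more than $n^2$ nonzero entries, as is typical when $\gamma n_3\ge2n$. That slice, padded with zeros, has tubal rank one and contradicts fewer observations than $\tL_0$. So the rank-plus-$\ell_0$ program that \cite{JN} relaxes fails here for every positive weight.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec5}

We bound the number of possible supports of $\tL'-\tL_0$ and then take a union bound. The counting statement resembles Karger's bound on small cuts \cite{KS} and its analogue for linear codes \cite{KPS}, but our family is not linear. From work on the minrank of random graphs \cite{GRW,ABGMM} we borrow the idea of describing a low-rank matrix by sparse row and column bases and then counting zero patterns.

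Two obstacles prevent a direct use of that idea. First, each tensor entry occurs in $q$ rows of the Hankel form, so an arbitrary basis involves too many entries. We use bases made of consecutive shifts, as in the realization theory of linear systems \cite{HK,Kailath}. Second, when two tensors are close, even naming a basis is too expensive. We show that they share a large spread subtensor, and we name the bases relative to it.

\subsection{Supporting Lemmas}

The first lemma is a version of the uncertainty principle of Donoho and Stark \cite{DS}.

\begin{lemma}\label{lem:dist}
If $\tA\ne\tA'$ are $\eta$-spread, then some horizontal or lateral slice of $\tH=\tA'-\tA$ has at least $1/(2\eta)$ nonzero entries.
\end{lemma}
\begin{proof}
Let $I$ and $J$ index the nonzero horizontal and lateral slices of $\tH$. Let $C,C',C_H$ be the column spaces of $\M(\tA),\M(\tA'),\M(\tH)$. The columns outside $J\times\Z_q$ are common to the first two matrices, and they span a subspace of codimension at most $\eta q|J|$ in $C'$. Hence $C$ has codimension at most $\eta q|J|$ in $C+C'$, which contains $C_H$. The space $C_H\cap C$ is supported on $I\times\Z_q$, so its dimension is at most $\eta q|I|$ by Lemma~\ref{lem:inc}. Therefore
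\[
R_{\tH}\le\eta q(|I|+|J|).
\]
Let $d$ be the largest number of nonzero entries in a horizontal or lateral slice of $\tH$. Every row and column of $\M(\tH)$ has at most $d$ nonzero entries. The supports of a column basis cover all $q|I|$ nonzero rows, so $dR_{\tH}\ge q|I|$. Likewise $dR_{\tH}\ge q|J|$. Adding these gives $2d\eta\ge1$.
\end{proof}

\begin{lemma}\label{lem:prune}
Let $\tL,\tL'$ be any tensors and let $\eta>0$. Among all $I\supseteq I_0$ and $J\supseteq J_0$, choose a pair minimizing
\[
\Phi(I,J)=R_{\tL}(I^c,J^c)+R_{\tL'}(I^c,J^c)+\eta q(|I|+|J|).
\]
Then $\tL(I^c,J^c,:)$ and $\tL'(I^c,J^c,:)$ are both $\eta$-spread.
\end{lemma}
\begin{proof}
Delete $t$ further slices. The two losses of rank are nonnegative, and by minimality their sum is at most $\eta qt$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $\tL,\tL'$ be $\theta$-spread, $\tH=\tL'-\tL$ and $s=\|\tH\|_0$. There are $I,J$ with $|I|+|J|\le32\theta s$ such that:
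\begin{enumerate}
\item[(a)] $\tL(I^c,J^c,:)=\tL'(I^c,J^c,:)$, and this subtensor is $4\theta$-spread;
\item[(b)] $\|\tH(i,:,:)\|_0<1/(8\theta)$ for $i\notin I$, and $\|\tH(:,j,:)\|_0<1/(8\theta)$ for $j\notin J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I_0$ and $J_0$ index the slices of $\tH$ with at least $1/(8\theta)$ nonzero entries. Then $u_0=|I_0|+|J_0|\le16\theta s$. Apply Lemma~\ref{lem:prune} with $\eta=4\theta$ and put $u=|I|+|J|$. By \eqref{eq:del},
\[
R_{\tL}+R_{\tL'}+2\theta qu\le\Phi(I,J)\le\Phi(I_0,J_0)\le R_{\tL}+R_{\tL'}+4\theta qu_0 ,
\]
so $u\le32\theta s$. Part (b) holds by construction. The two remaining subtensors are $4\theta$-spread, so (b) and Lemma~\ref{lem:dist} force them to be equal.
\end{proof}

We next construct the bases. A vector $\nu$ of nonnegative integers is \emph{row-spanning} for $\tL$ if the rows $(i,a)$ with $0\le a<\nu_i$ span the row space of $\M(\tL)$. Here $a$ is read modulo $q$. Increasing $\nu$ preserves this property. Column-spanning vectors are defined in the same way. The \emph{index vector} of an ordering $i_1,\dots,i_{n_1}$ of the horizontal slices is given by
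\[
\nu_{i_l}=R_{\tL}(\{i_1,\dots,i_l\},[n_2])-R_{\tL}(\{i_1,\dots,i_{l-1}\},[n_2]).
\]
Its entries lie between $0$ and $q$ and sum to $R_{\tL}$.

\begin{lemma}\label{lem:index}
Let $\tL$ be $\eta$-spread.
\begin{enumerate}
\item[(a)] Every index vector is row-spanning.
\item[(b)] If the weights $w_i\ge0$ are nondecreasing along a final segment $S$ of the ordering, then $\sum_{i\in S}\nu_iw_i\le\eta q\sum_{i\in S}w_i$.
\item[(c)] There is a list of at most $n_1+1$ orderings, depending only on $\tL$ and $\eta$, such that for every $w\ge0$ one of them satisfies $\sum_i\nu_iw_i\le\eta q\sum_iw_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z$ be the shift $(Zx)_{(j,b)}=x_{(j,b+1)}$. Row $(i,a)$ equals $Z^am_i$, where $m_i$ is row $(i,0)$. The span $F$ of all rows of the slices preceding $i$ is $Z$-invariant. Let $d\ge0$ be least such that $Z^dm_i\in F+\operatorname{span}(m_i,\dots,Z^{d-1}m_i)$. This space is $Z$-invariant, contains every row of slice $i$, and has dimension $\dim F+d$. So $d=\nu_i$, and induction along the ordering proves the claim.

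(b) For $x\ge0$, the set $S_x=\{i\in S:w_i>x\}$ is a final segment. Thus $\sum_{i\in S_x}\nu_i=R_{\tL}-R_{\tL}(S_x^c,[n_2])\le\eta q|S_x|$. Integrate over $x$.

(c) The convex hull of all index vectors meets the set $\{x:x_i\le\eta q\text{ for all }i\}$. Otherwise a separating hyperplane would give $w\ge0$ with $\sum_i\nu_iw_i>\eta q\sum_iw_i$ for every ordering, contrary to (b). By Carath\'eodory's theorem, a point of the intersection is a convex combination of at most $n_1+1$ index vectors. Their orderings form the list.
\end{proof}

The next lemma is a form of the Ho--Kalman realization formula \cite{HK}.

\begin{lemma}\label{lem:real}
Fix vectors $\nu,\kappa$ of nonnegative integers, an offset $\tau\in\Z_q$ and an integer $0\le R<N$. Define the window
\[
\Delta=\{(i,j,\tau+t):0\le t<\nu_i+\kappa_j\}.
\]
There are polynomials $g$ and $F_{ijt}$ of degree at most $N^3$, in variables indexed by $\Delta$, with the following property. Whenever $R_{\tL}=R$ and $\nu,\kappa$ are row- and column-spanning for $\tL$,
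\[
g(\tL|_\Delta)\ne0\qquad\text{and}\qquad\tL_{ijt}=F_{ijt}(\tL|_\Delta)/g(\tL|_\Delta)\quad\text{for all }i,j,t.
\]
\end{lemma}
\begin{proof}
The case $R=0$ is trivial. Shifting all tubes by $\tau$ acts on $\M=\M(\tL)$ as a column permutation, and also as a row permutation. It therefore preserves both spanning properties, and we may assume $\tau=0$.

Let $P$ and $Q$ be the spanning sets of rows and columns, and let $\W=\M(P,Q)$. Write $\M=\mtx{C}\M(P,:)=\M(:,Q)\mtx{B}$. Then $\M=\mtx{C}\W\mtx{B}$, so $\W$ has rank $R$, and its pseudoinverse satisfies
\begin{equation}\label{eq:cur}
\M=\mtx{C}\W\W^+\W\mtx{B}=\M(:,Q)\,\W^+\M(P,:).
\end{equation}
Let $x_{i,t}$ be row $(i,t)$ restricted to $Q$, and let $y_j$ be column $(j,0)$ restricted to $P$. Let $\W_1$ be the $P\times Q$ matrix with entries $\tL_{i,j,a+b+1}$. Since $\M_{(i,t+1),(j,b)}=\M_{(i,t),(j,b+1)}$, equation \eqref{eq:cur} gives $x_{i,t+1}=x_{i,t}\W^+\W_1$. Hence
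\begin{equation}\label{eq:hk}
\tL_{ijt}=x_{i,0}(\W^+\W_1)^t\,\W^+y_j,\qquad0\le t<q.
\end{equation}
All entries of $x_{i,0}$, $y_j$, $\W$ and $\W_1$ are entries of $\tL$ on $\Delta$.

Let $c_l$ be the $l$th elementary symmetric function of the eigenvalues of $\W^T\W$. It is a polynomial of degree $2l$ in $\W$, and $c_R>0$. Every nonzero eigenvalue $x$ satisfies $\sum_{l=0}^R(-1)^lc_{R-l}x^l=0$, so
\[
c_R\W^+=\sum_{l=1}^R(-1)^{l-1}c_{R-l}(\W^T\W)^{l-1}\W^T .
\]
The right side has degree $2R-1$. Substitute it into \eqref{eq:hk} and take $g=c_R^{\,q}$. All degrees are then at most $2Rq+1\le N^3$.
\end{proof}

\begin{lemma}[R\'onyai, Babai and Ganapathy \cite{RBG}]\label{lem:rbg}
Let $f_1,\dots,f_m$ be real polynomials of degree at most $d$ in $k$ variables. As $z$ ranges over $\R^k$, the set $\{l:f_l(z)\ne0\}$ takes at most $\binom{md+k}{k}\le(md+1)^k$ values.
\end{lemma}

\subsection{Counting the Competitors}

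A \emph{rational family with $k$ parameters} is a set of tensors $\{\ten{F}(z)/g(z):z\in\R^k,\ g(z)\ne0\}$, where $g\not\equiv0$ and the entries of $\ten{F}$ are polynomials of degree at most $N^3$.

\begin{theorem}\label{thm:count}
Let $\tL$ be $\theta$-spread. For $s\ge1$, let $B_s$ be the set of $\theta$-spread tensors $\tL'$ with $\|\tL'-\tL\|_0=s$. Then:
\begin{enumerate}
\item[(a)] $B_s$ is empty unless $\theta s\ge1/2$;
\item[(b)] $B_s$ is covered by at most $N^{160\theta s}$ rational families, each with at most $20\theta s$ parameters;
\item[(c)] there are at most $N^{240\theta s}$ sets of the form $\supp(\tL'-\tL)$ with $\tL'\in B_s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:dist}. For (b), put $\sigma=\theta s\ge1/2$ and take $\tL'\in B_s$. Let $\tH=\tL'-\tL$, and let $w_i$ and $w'_j$ count the nonzero entries in its horizontal and lateral slices. Thus $\sum_iw_i=\sum_jw'_j=s$. Take $I,J$ from Lemma~\ref{lem:cross}. The common subtensor $\tA=\tL(I^c,J^c,:)$ is determined by $\tL$, $I$ and $J$.

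\emph{Step 1: a spanning vector of small weight.} Apply Lemma~\ref{lem:index}(c) to $\tA$. Choose from its list an ordering of $I^c$ whose index vector $\alpha$ for $\tA$ satisfies
\begin{equation}\label{eq:w1}
\sum_{i\notin I}\alpha_iw_i\le4\theta qs=4q\sigma .
\end{equation}
Set $\alpha_i=0$ for $i\in I$. Extend the ordering by appending $I$ in nondecreasing order of $w_i$. Let $\nu$ be the index vector of this ordering for $\tL'$, and put $e=\nu-\alpha$.

Since $\tA=\tL'(I^c,J^c,:)$, Lemma~\ref{lem:inc} gives $e\ge0$. By \eqref{eq:del},
\begin{equation}\label{eq:excess}
\sum_ie_i=R_{\tL'}-R_{\tA}\le32\theta q\sigma .
\end{equation}
Outside $I$ we have $w_i<1/(8\theta)$. On $I$ we can apply Lemma~\ref{lem:index}(b) to $\tL'$. These two facts give
\begin{equation}\label{eq:w2}
\sum_{i\notin I}e_iw_i\le4q\sigma,\qquad\sum_{i\in I}e_iw_i\le q\sigma .
\end{equation}

\emph{Step 2: rounding.} The vector $e$ may have too many nonzero entries to be recorded, so we round it up. Let
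\[
\tilde\nu_i=\alpha_i+\max\{e_i,\lfloor\theta q\rfloor\}.
\]
Since $\tilde\nu\ge\nu$, it is row-spanning for $\tL'$. By \eqref{eq:w1} and \eqref{eq:w2},
\[
\sum_i\tilde\nu_iw_i\le4q\sigma+5q\sigma+\theta qs=10q\sigma .
\]
It is determined by $\alpha$ and the \emph{exceptional pairs} $(i,e_i)\in[n_1]\times[q]$ with $e_i>\theta q$. By \eqref{eq:excess} there are at most $32\sigma$ such pairs. The same construction for lateral slices gives a column-spanning vector $\tilde\kappa$ with $\sum_j\tilde\kappa_jw'_j\le10q\sigma$.

\emph{Step 3: a window with few differences.} Let $\Delta$ be the window of $\tilde\nu,\tilde\kappa$ with a uniformly random offset $\tau$. It contains $(i,j,t)$ with probability at most $(\tilde\nu_i+\tilde\kappa_j)/q$. Hence
\[
\E\,|\Delta\cap\supp\tH|\le\frac1q\Big(\sum_i\tilde\nu_iw_i+\sum_j\tilde\kappa_jw'_j\Big)\le20\sigma .
\]
Fix $\tau$ such that $S=\Delta\cap\supp\tH$ has at most $20\sigma$ elements. In Lemma~\ref{lem:real} with $R=R_{\tL'}$, substitute the entries of $\tL$ on $\Delta\setminus S$ and leave those on $S$ as variables. The result is a rational family with $|S|$ parameters that contains $\tL'$.

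\emph{Step 4: counting.} Given $\tL$ and $\theta$, this family is determined by the following data.
\begin{center}
\begin{tabular}{l|c}
Data & Choices (at most)\\\hline
the sets $I$ and $J$ & $N^{64\sigma}$\\
the positions of the two orderings in the lists of $\tA$ & $N^2$\\
the two sets of exceptional pairs & $N^{64\sigma}$\\
the offset $\tau$ and the rank $R$ & $N^2$\\
the set $S$ & $N^{20\sigma}$
\end{tabular}
\end{center}
The product is $N^{148\sigma+4}\le N^{160\sigma}$, which proves (b).

Within one family, $\supp(\tL'-\tL)$ is the support of the polynomial tensor $\ten{F}(z)-g(z)\tL$. This tensor has $N-1$ entries of degree at most $N^3$. By Lemma~\ref{lem:rbg} it has at most $(N^4)^{20\sigma}$ supports, and (c) follows.
\end{proof}

\begin{remark}
The proof uses that the shifts form a cyclic group, and (c) is false for the higher-order t-SVD \cite{MSL} of unbounded order. Consider a single tube indexed by $\Z_2^m$, with $m$ even, and let $\tL=0$. The indicator of a subgroup of size $s=2^{m/2}$ has average rank $1/s$, so it is $\theta$-spread with $\theta s=1$. There are at least $2^{m^2/4}$ such subgroups, which exceeds every fixed power of the number of entries.
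\end{remark}

\subsection{Exact Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:count} to $\tL_0$, and let $\mathcal{D}_s$ be the collection of supports in part (c). Neither $\mathcal{D}_s$ nor the rational families depend on the data. For $\tL'\in B_s$ and $D=\supp(\tL'-\tL_0)$,
\begin{equation}\label{eq:gap}
\|\PO(\tX-\tL')\|_0-\|\PO(\tX-\tL_0)\|_0\ \ge\ |D\cap\Gamma|-|\{\omega\in D\cap\Lambda:\tL'_\omega=\tX_\omega\}|.
\end{equation}
In each model we define bad sets so that the right side is positive unless $D$ is bad.

\emph{Model (A).} Call $D\in\mathcal{D}_s$ bad if $|D\cap\Gamma|\le|D\cap\Lambda|$. This event does not involve $\ten{E}_0$. Markov's inequality for $z^{|D\cap\Gamma|-|D\cap\Lambda|}$, optimized over $0<z\le1$, gives
\[
\PP(D\text{ is bad})\le\big(1-\rho+2\rho\sqrt{\gamma(1-\gamma)}\big)^s\le e^{-\rho\chi s/2}\le N^{-250\theta s}.
\]
Here we used $2\sqrt{\gamma(1-\gamma)}=\sqrt{1-\chi}\le1-\chi/2$.

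\emph{Model (B).} Fix one of the rational families, with $k$ parameters, and fix $k+1$ indices. The corresponding $k+1$ coordinates are rational functions of $k$ variables, so they satisfy a nonzero polynomial relation. Condition on $\Gamma$ and $\Lambda$. If the indices lie in $\Lambda$, the entries of $\tX$ there are independent and have no atoms. By Fubini's theorem they violate the relation almost surely. There are finitely many families and index sets. So almost surely, for every $s$, each $\tL'\in B_s$ agrees with $\tX$ on at most $20\theta s$ indices of $\Lambda$.

Call $D\in\mathcal{D}_s$ bad if $|D\cap\Gamma|\le20\theta s$. Since $N\ge2$,
\[
\PP(D\text{ is bad})\le e^{20\theta s}\,\E e^{-|D\cap\Gamma|}\le e^{20\theta s-(1-1/e)\rho\chi s}\le N^{-250\theta s}.
\]

In both models, the probability that some set is bad is at most
\[
\sum_{1/(2\theta)\le s<N}N^{240\theta s}N^{-250\theta s}\le N\cdot N^{-5}.
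\]
Otherwise \eqref{eq:gap} is positive for every feasible $\tL'\ne\tL_0$. Since $\tL_0$ is feasible, it is the unique solution.
\end{proof}

\section{Proofs of the Remaining Theorems}\label{sec6}

\subsection{Proof of Theorem~\ref{thm:rank}}

Put $\theta=\conc(\tL_0)>0$, and let $\tL'\ne\tL_0$ satisfy $R_{\tL'}\le R_{\tL_0}$. Apply Lemma~\ref{lem:prune} with $\eta=4\theta$ and $I_0=J_0=\emptyset$. It deletes $u=|I|+|J|$ slices and leaves $4\theta$-spread subtensors $\tA$ of $\tL_0$ and $\tA'$ of $\tL'$.

Let $d=R_{\tL_0}-R_{\tA}$ and $d'=R_{\tL'}-R_{\tA'}$. Comparison with $\Phi(\emptyset,\emptyset)$ gives $d+d'\ge4\theta qu$, and \eqref{eq:del} gives $d\le\theta qu$. Hence
\begin{equation}\label{eq:rk}
R_{\tA}-R_{\tA'}\ge d'-d\ge2\theta qu .
\end{equation}
If $\tA=\tA'$, then $u=0$ and $\tL'=\tL_0$, which we excluded. So $s=\|\tA-\tA'\|_0\ge1/(8\theta)$ by Lemma~\ref{lem:dist}.

By Lemma~\ref{lem:cross} with $4\theta$ in place of $\theta$, the tensors $\tA$ and $\tA'$ coincide after at most $128\theta s$ slices are deleted. Then \eqref{eq:del} gives $R_{\tA}-R_{\tA'}\le512\theta^2qs$, and \eqref{eq:rk} yields $u\le256\theta s$.

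For a given $s$ there are thus at most $N^{512\theta s}$ pairs $(I,J)$. For each pair, Theorem~\ref{thm:count} leaves at most $N^{960\theta s}$ possibilities for $\supp(\tA'-\tA)$. If $\tL'$ agrees with $\tL_0$ on $\Omega$, this support misses $\Omega$. The probability that some such support misses $\Omega$ is at most
\[
\sum_{1/(8\theta)\le s<N}N^{1472\theta s}e^{-\rho s}\le\sum_{1/(8\theta)\le s<N}N^{-128\theta s}\le N^{-15}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

(a) Put $\theta=\conc(\tL_0)$. By symmetry, assume that it is attained by a nonempty set $I$ of horizontal slices. By Lemma~\ref{lem:inc}, the column space $C$ of $\M(\tL_0)$ has a subspace $C_I$ of dimension $\theta q|I|$ supported on $I\times\Z_q$.

For each $j$, the number of clean indices in $I\times\{j\}\times\Z_q$ has mean at most $\frac12\dim C_I$. By Markov's inequality it is less than $\dim C_I$ with probability at least $1/2$, independently over $j$. So with probability at least $1-2^{-n_2}$, there are $j$ and a nonzero $x\in C_I$ such that $x_{(i,t)}=0$ whenever $(i,j,t)\in\Gamma$.

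Let $\tH$ have $j$th lateral slice $x$ and vanish elsewhere. It vanishes on $\Gamma$. The nonzero columns of $\M(\tH)$ are shifts of $x$, and $C$ is shift-invariant, so $R_{\tL_0+\varepsilon\tH}\le R_{\tL_0}$ for all $\varepsilon$. For small $|\varepsilon|$, lower semicontinuity shows that no Fourier slice and no subtensor loses rank. Hence the multi-rank is unchanged and the rank concentration does not increase.

(b) We adapt the block construction of \cite{CT}. Assume $n_1\le n_2$, and put
\[
K=\Big\lceil\frac{n_1}{\mu r}\Big\rceil\le\frac{2n_1}{\mu r},\qquad b=\Big\lfloor\frac{n_2}{2r}\Big\rfloor\ge\frac{n_2}{4r}.
\]
Choose disjoint sets $I_1,\dots,I_r\subseteq[n_1]$ of size $K$ and $J_1,\dots,J_r\subseteq[n_2]$ of size $2b$. For $b$ of the indices $j$ in each $J_l$, let $v_j=(\sqrt q,0,\dots,0)$. For the other $b$, let $v_j\in\{\pm1\}^q$ consist of independent uniform signs. Set $\tL_0(i,j,:)=v_j$ on the blocks $I_l\times J_l$, and set all other tubes to zero.

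Every Fourier slice consists of $r$ nonzero blocks of rank one, so the tubal rank is $r$. Moreover $\|\ten{U}(i,:,:)\|_F^2\le1/K$, and for $j\in J_l$,
\[
\|\ten{V}(j,:,:)\|_F^2=\frac1q\sum_k\frac{|\hat v_j(k)|^2}{\sum_{j'\in J_l}|\hat v_{j'}(k)|^2}\le\frac{\|v_j\|_2^2}{bq}=\frac1b .
\]
So \eqref{eq:inc} holds for every choice of signs.

In model (A), let a corruption negate the entry. In model (B), let it replace the entry by an independent standard Gaussian. Each of the $rbq\ge n_2q/4$ signs is seen through its own $K$ independent entries, and no other entry depends on it. For one entry, the Hellinger affinity between the laws of the observation under the two signs is $1-\rho+\rho\sqrt{1-\chi}$ in (A) and $1-\rho\chi$ in (B). Both are at least $1-\rho\chi\ge e^{-2\rho\chi}$.

Let $P_\pm$ be the laws of all $K$ observations. By the Cauchy--Schwarz inequality, the Bayes error for one sign is
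\[
\frac12\int\min(dP_+,dP_-)\ge\frac14\Big(\int\sqrt{dP_+\,dP_-}\Big)^2\ge\frac14e^{-4K\rho\chi}\ge\frac1{4\sqrt{n_2q}} .
\]
By independence, any estimator finds all the signs with probability at most $\exp(-\sqrt{n_2q}/16)$. The same bound therefore holds for some fixed choice of signs. \qed

\subsection{Proof of Theorem~\ref{thm:pc}}

Put $h=\lfloor\sqrt q\rfloor$, $\ell=\lceil\log^2n\rceil$, $V=2nh$ and $K=2n\ell$. Then $K=V^{2/(4+\epsilon)+o(1)}$, which is in the range of the conjecture. Take a graph from $G(V,p)$ with a planted $K$-clique. Label its vertices in a fixed way as left vertices $(i,a)$ and right vertices $(j,b)$, with $i,j\in[n]$ and $0\le a,b<h$.

\emph{The tensor.} Define $\ten{P}\in\R^{n\times1\times q}$ and $\ten{Q}\in\R^{1\times n\times q}$ as follows. Put $\ten{P}_{i,1,a}=1$ if the left vertex $(i,a)$ is in the clique, and $\ten{Q}_{1,j,hb}=1$ if the right vertex $(j,b)$ is. All other entries are zero. Let $\tL_0=\ten{P}*\ten{Q}$. The numbers $a+hb$ are distinct modulo $q$. So the $(i,j,a+hb)$ entry of $\tL_0$ is $1$ when both vertices are in the clique, and all other entries are $0$.

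\emph{The data.} Generate $\tX\in\{0,1\}^{n\times n\times q}$ from the graph with independent coins. The entry $\tX_{i,j,a+hb}$ is $1$ with probability $1-\gamma$ if the two vertices are adjacent, and with probability $(\gamma-p(1-\gamma))/(1-p)\in[0,1]$ if they are not. Entries with third index at least $h^2$ are $1$ with probability $\gamma$. Each pair of vertices is used at most once. Hence, given the clique, $\tX$ is distributed exactly as $\tL_0$ with independent flips of probability $\gamma$.

\emph{Incoherence.} Fix $\xi\in(0,1)$ with $(1+\xi)/(1-\xi)\le1+\epsilon$. Let $m_i$ be the number of left clique vertices with first label $i$, and let $Y_{ik}=|\widehat{\ten{P}}^{(k)}_i|^2$. We claim that with probability $1-n^{-\omega(1)}$,
\begin{equation}\label{eq:good}
\max_im_i\le(1+\xi)\ell,\qquad\min_k\sum_iY_{ik}\ge(1-\xi)n\ell .
\end{equation}

Suppose first that each vertex joins the clique independently with probability $\ell/h$. By Chernoff's bound, the first inequality fails with probability at most $ne^{-\xi^2\ell/3}$. For fixed $k$, the variables $Y_{ik}$ are independent and nonnegative. They satisfy $\E Y_{ik}\ge\operatorname{Var}\widehat{\ten{P}}^{(k)}_i=\ell(1-\ell/h)$ and $\E Y_{ik}^2\le\E m_i^4=O(\ell^4)$. The lower-tail inequality for sums of nonnegative variables reads
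\[
\PP\Big(\sum_iY_{ik}\le\sum_i\E Y_{ik}-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_i\E Y_{ik}^2}\Big).
\]
So the second inequality fails with probability at most $q\exp(-\Omega(n/\ell^2))$.

Now condition on the clique having size $K$, which gives the planted model. This is the most likely size, so it has probability at least $1/(V+1)$, and the claim follows. The same argument applies to $\ten{Q}$.

On these events every Fourier slice of $\tL_0$ has rank exactly one. By \eqref{eq:good} and Parseval's identity,
\[
\|\ten{U}(i,:,:)\|_F^2=\frac1q\sum_k\frac{Y_{ik}}{\sum_{i'}Y_{i'k}}\le\frac{m_i}{(1-\xi)n\ell}\le\frac{1+\epsilon}{n},
\]
and likewise for $\ten{V}$. An algorithm as in the theorem would therefore return $\tL_0$ with probability at least $2/3-o(1)$. Both sides contain clique vertices, so the support of $\tL_0$ reveals the whole clique. The reduction runs in polynomial time, contradicting the conjecture. \qed

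\section{Conclusions}\label{sec7}

We have determined the sample complexity of robust tensor completion under standard incoherence up to an absolute constant, and the threshold of each individual tensor up to a logarithm. A fixed fraction of gross errors below one half changes the worst-case number of observations only by a constant factor, and joint incoherence plays no part. Under the planted clique conjecture, however, efficient recovery needs some further assumption already at tubal rank one.

The results have limits. The estimator \eqref{eq:est} relies on the clean entries being exact, and we have not studied additional dense noise. The reduction in Theorem~\ref{thm:pc} requires $n_3\ge n^{2+\epsilon}$, whereas the bound \eqref{eq:JN} can already be vacuous at $n_3\approx n$. Finally, the counting theorem depends on the cyclic structure of the t-product, so other transforms will need a different argument.

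\end{document}
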